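# Delay-Free Exponential Convergence for Asynchronous Multi-GPU Training of Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a kernel interpolant means solving a dense $n\times n$ linear system, and on several GPUs one would like to do so without synchronization. Giri and Pandit proposed the lock-free algorithm AsyncEigenPro and stated an $\widetilde O(1/T^2)$ error bound, with a $\sqrt G$ speedup on $G$ GPUs. We give a lock-free variant whose error decays exponentially. With batch size $m$ and $\widetilde O(k)$ Nyström landmarks it needs

$$\widetilde O\Big(\frac1m\sum_{i>k}\sqrt{\lambda_i/\lambda_n}\Big)$$

iterations, for every positive definite kernel matrix and every latency $\tau$ with $m(\tau+1)\le k$. Here $\lambda_i$ are the kernel eigenvalues. The count does not involve the delay, so the speedup is linear up to logarithms. The scheduler may make reads inconsistent and may adapt to all past batches. If its timing ignores the batches, no latency bound is needed. We also show that the rate stated for AsyncEigenPro cannot be obtained without changing that algorithm.

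## 1. Introduction

Kernel machines with one coefficient per sample can now be trained on millions of points. At that scale the kernel matrix is not stored. Solvers such as EigenPro (2) recompute a few of its rows in each iteration and use a Nyström preconditioner to flatten the top of the spectrum.

Rows can be computed on many GPUs at once, but synchronization makes every GPU wait for the slowest. AsyncEigenPro (1) removes the waiting. Its main theorem has an error floor proportional to the delay, so high accuracy forces a small learning rate, and the guaranteed speedup is only $\sqrt G$.

The theory of asynchronous coordinate descent has no such floor. However, its guarantees of linear speedup need weakly coupled coordinates, and kernel matrices are usually strongly coupled. We obtain acceleration and linear speedup together, with no assumption on the coupling.

### 1.1. Main contributions

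1. **Algorithm.** ReplayEigenPro applies one shared preconditioner when a GPU reads, rather than a private one when it writes. Writes remain disjoint, and an iteration still evaluates $m$ kernel rows.
2. **Convergence analysis.** Theorem 1 gives an accelerated exponential rate under adaptive inconsistent reads. Corollary 1 removes the delay and the top of the spectrum from the iteration count. Corollary 2 allows unbounded delays.
3. **A limit of the original design.** Proposition 1 shows that private preconditioners can slow convergence by a factor proportional to the number of landmarks, even without delay.

| Method | Iterations, up to logarithms | Range in which delay is free |
|---|---|---|
| AsyncEigenPro, as stated in (1) | $\lambda_n^{-1}\sqrt{\tau\mathcal L_{\rm init}/(m\epsilon)}$ | none |
| Asynchronous Gauss–Seidel (5) | $\beta/(m\lambda_n)$ | $m\tau\lesssim n\beta/\max_i\sum_j\lvert K_{ij}\rvert$ |
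| A2BCD (8) | $\sqrt{n\beta/\lambda_n}/m$ | at most $m\tau\lesssim\sqrt n(\lambda_n/\lambda_1)^{1/4}$ |
| **Corollary 1** | $\sum_{i>k}\sqrt{\lambda_i/\lambda_n}/m$ | $m(\tau+1)\le k$, with $k$ chosen by the user |

*Table 1.* Asynchronous guarantees for a kernel with constant diagonal $\beta$. One iteration is $m$ rows. By Cauchy–Schwarz, $\sum_i\sqrt{\lambda_i/\lambda_n}\le\sqrt{n\beta/\lambda_n}\le\beta/\lambda_n$.

### 1.2. Prior work

Ma and Belkin (2) introduced EigenPro and observed that its preconditioner amounts to a change of kernel. We use that observation. The accuracy of a single Nyström preconditioner is studied in (3).

**Asynchronous coordinate methods:** Exponential rates appear in (4; 6). Carson and Ma (5) give a recent analysis for schedules independent of the samples. Cheung, Cole and Tao (7) allow a scheduler that sees a coordinate before the corresponding read. We avoid that situation by sampling after the read, following (10), and we use the perturbed iterates of (11). Accelerated asynchronous methods are analyzed in (8; 9). Discarding very stale gradients, as in Corollary 2, is a known device (12).

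**Sequential and synchronous solvers:** Coordinate methods with rank-$k$ deflation use about $\sum_{i>k}\lambda_i/\lambda_n$ rows (13), or $(n\sum_{i>k}\lambda_i/\lambda_n)^{1/2}$ rows with acceleration (14). Up to logarithms our count is never larger, and it can be polynomially smaller. Dereziński and Sidford (15) have a stronger bound on sequential arithmetic. It depends on the $p$-mean of the tail eigenvalues for any $p>1/4$, whereas ours corresponds to $p=1/2$. Their solver is a recursion on stored sketches of the matrix and has no guarantee under stale reads. We do not improve on its sequential running time.

**Momentum with several buffers:** Our update is the aggregated momentum of Lucas et al. (16). The closest analysis is Yarotsky's (17). It shows that long memory accelerates SGD on power-law spectra, and it measures sampling noise by a contour integral, under a spectral model of fourth moments and without delays. We share this frequency-domain viewpoint and combine it with a small-gain argument (18).

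## 2. Problem Formulation and Background

Given data $X=(x_1,\dots,x_n)$ and targets $y\in\mathbb R^n$, let $K=K(X,X)$. We seek $\alpha^*=K^{-1}y$. Vector targets are handled column by column with shared batches. We start at $\alpha_0=0$; for another starting point, replace $y$ by $y-K\alpha_0$.

**Notation:** The eigenvalues of $K/n$ are $\lambda_1\ge\dots\ge\lambda_n$, and $\beta=\max_iK_{ii}$. The loss is $\mathcal L(\alpha)=\|K\alpha-y\|^2/n$, and $\mathcal L_{\rm init}=\mathcal L(0)$. Define

$$d(\theta)=\sum_i\frac{\lambda_i}{\lambda_i+\theta},\qquad \varphi(x)=\sqrt x\,(1+\ln x)^{3/2}\quad(x\ge1),\qquad \chi=(\ln 3n)^{1/3}.$$

Functions act on symmetric matrices through their eigenvalues. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of logarithms of $n$, $\theta/\lambda_n$, $\tau+1$, $1/\epsilon$ and $1/\delta$, where $\theta$ is the preconditioning level, $\epsilon$ the accuracy and $\delta$ the failure probability.

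### 2.1. Mechanics of AsyncEigenPro

GPU $r$ owns a shard $X_r$ and $s$ landmarks $S_r\subset X_r$. From the top $q$ eigenpairs $(\sigma_j,\mathbf e_j)$ of $K(S_r,S_r)$ it forms

$$M_r=\sum_{j\le q}\sigma_j^{-1}(1-\sigma_{q+1}/\sigma_j)\,\mathbf e_j\mathbf e_j^\top,$$

padded with zeros to size $n\times n$. It reads a possibly stale vector $\hat\alpha$ and draws a batch from $X_r$. With $g$ the restriction of $(K\hat\alpha-y)/m$ to the batch, it subtracts $\eta(I-M_rK)g$ from the shared vector. For $\eta\le m/(\beta+(m-1)\lambda_{q+1})$, Theorem 1 of (1) asserts in particular that

$$\mathbb E\|\alpha_T-\alpha^*\|^2\le(1-\eta\lambda_n/2)^T\|\alpha_0-\alpha^*\|^2+2\eta^2\tau\mathcal L_{\rm init}/m.\tag{1}$$

## 3. Design of ReplayEigenPro

**The cost of private preconditioners:** The argument for equation (1) replaces every private preconditioner by the exact one and treats each batch as a sample from all the data. These replacements change the rate.

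**Proposition 1.** *Let $K=I+\mathbf 1\mathbf 1^\top$ and $q=1$, and let $\alpha_0-\alpha^*$ be a standard basis vector. Take any two equal shards and any $s\ge4$ landmarks in each. Run AsyncEigenPro with $\tau=0$, choosing the active GPU uniformly at each step. Then*

$$\mathbb E\|\alpha_T-\alpha^*\|^2\ge\frac1{4n}\Big(1-\frac{\eta\lambda_n}{s+1}\Big)^{2T}.$$

*Consequently, for every admissible $\eta>0$, equation (1) fails for large $T$.*

**One preconditioner, applied by the reader:** All our GPUs use the same landmarks.

**Definition 1.** A set $S$ of $s$ landmarks with positive weights, stored in a diagonal matrix $W$ supported on $S$, is *$\theta$-accurate* if

$$\tfrac12(K+n\theta I)\preceq K^{1/2}WK^{1/2}+n\theta I\preceq\tfrac32(K+n\theta I).$$

Put $M=(K_{SS}+n\theta W_{SS}^{-1})^{-1}$, padded with zeros, and $A=K-KMK$.

We solve $Aw=y$ and return $\alpha=w-MKw$. Since $K\alpha=Aw$, the two systems have the same residual. The level $\theta$ plays the role of $\lambda_{q+1}$.

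**Lemma 1.** *(a) If the landmarks are $\theta$-accurate and $\theta\ge\lambda_n$, the $i$-th largest eigenvalue of $A$ lies in $[\,n\lambda_n/3,\ 2n\min(\lambda_i,\theta)\,]$.*

*(b) Let $\ell_i=[K(K+n\theta I)^{-1}]_{ii}$, and let $p$ be a distribution with $p_i\ge\ell_i/D$. Make $s\ge C(1+D)\ln(2n/\delta)$ independent draws from $p$, each adding weight $1/(sp_i)$ to the index drawn. The result is $\theta$-accurate with probability at least $1-\delta$.*

Uniform sampling has $D=\beta/\theta$. Sampling proportionally to $\ell_i$ has $D=d(\theta)$. For $d(\theta)\ge1$, Musco and Musco (19) compute with high probability overestimates of the $\ell_i$ whose sum is $O(d(\theta))$. This takes $O(ns)$ kernel evaluations and $O(ns^2)$ arithmetic, with $s=\widetilde O(d(\theta))$.

**Momentum:** Set

$$\mu=n\lambda_n/3,\qquad\kappa=6\theta/\lambda_n,\qquad L=\big\lceil\log_2\big(32\sqrt{\kappa(1+\ln\kappa)}\big)\big\rceil,$$

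so that $\mu I\preceq A\preceq\kappa\mu I$. Given $\gamma>0$, let $\gamma_\ell=2^\ell\gamma$ for $0\le\ell<L$, and let $\eta=\gamma^2/\mu$. Starting from zero, sparse updates $u_t$ define

$$v_{\ell,t+1}=(1-\gamma_\ell)v_{\ell,t}+u_t,\qquad w_{t+1}=w_t-\eta\sum_\ell v_{\ell,t+1}.$$

Equivalently,

$$w_t=-\sum_{j<t}c_{t-j}u_j,\qquad c_l=\eta\sum_\ell\sum_{i=0}^{l-1}(1-\gamma_\ell)^i\le\eta Ll.\tag{2}$$

**Mechanics of ReplayEigenPro:** As in (1), every GPU stores the data. Shared memory holds a counter and a log of updates. Each log slot has one writer.

**Algorithm 1 (ReplayEigenPro).** Given $M$, $\gamma$ and a positive distribution $\pi$ on the samples, each GPU repeats:

1. Read the log entries that it has not yet seen.
2. Obtain a ticket $t$ by incrementing the counter.
3. Evaluate equation (2) on the entries seen so far, and call the result $\hat w_t$.
4. Draw a multiset $B_t$ of $m$ independent indices from $\pi$.
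5. Write to slot $t$, in any order, the entries of
$$u_t=\frac1m\sum_{i\in B_t}\frac{(A\hat w_t-y)_i}{\pi_i}\,e_i.$$

The output is $\alpha_T=w_T-MKw_T$, computed from the first $T$ slots.

**Cost:** Each GPU keeps private copies of $w$ and the $v_\ell$, together with their images under $K(S,X)$. Advancing them to a new ticket takes $O(nL)$ operations in closed form. Inserting a log entry of any age takes $s$ kernel evaluations and $O(sL)$ operations, and each GPU inserts each entry once. Step 5 uses

$$(A\hat w)_B=K(B,X)\hat w-K(B,S)M_{SS}\,[K(S,X)\hat w].$$

The amortized cost of an iteration is therefore $nm+Gms$ kernel evaluations and $\widetilde O(nm+Gms+s^2)$ arithmetic. This is $\widetilde O(nm)$ when $s^2\le nm$ and $Gs\le n$. AsyncEigenPro also needs the second condition.

## 4. Convergence Analysis

**Definition 2 (Latency).** Let $\mathcal F_t$ be generated by the scheduler's own randomness and $B_0,\dots,B_{t-1}$. A run has latency $\tau$ if

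$$\hat w_t=w_t+\sum_{j=\max(0,t-\tau)}^{t-1}c_{t-j}Q_j^tu_j$$

for some $\mathcal F_t$-measurable diagonal matrices $Q_j^t$ with entries in $[0,1]$.

As in Definition 6 of (1), a read may miss any part of the last $\tau$ updates. Measurability is automatic, because the read ends before any batch with ticket at least $t$ is drawn. If at most $\tau_0$ tickets are issued during any one iteration, one can take $\tau=2\tau_0$: a read can miss an update only if the two iterations overlap in time.

**Assumption 1.** $\lambda_n>0$, and the landmarks are $\theta$-accurate for some $\theta\ge\lambda_n$.

A known positive lower bound may replace $\lambda_n$ in the parameters and in the denominators below.

**Theorem 1 (Exponential convergence).** *Let $\Gamma(\pi)=\max_i[\varphi(A/\mu)]_{ii}/\pi_i$. There is an absolute constant $c_0>0$ such that, under Assumption 1, if*

$$\gamma\le\frac{c_0}{\Gamma(\pi)/m+(1+\chi\tau)\,\varphi(\kappa)},\tag{3}$$

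*then every run with latency $\tau$ satisfies, for all $T$,*

$$n\lambda_n^2\,\mathbb E\|\alpha_T-\alpha^*\|^2\le\mathbb E\,\mathcal L(\alpha_T)\le\frac C\gamma\,e^{-c\gamma T}\,\mathcal L_{\rm init}.$$

The proof is in Appendix A.1.

*Remark 1 (Comparison with equation (1)).* The bound has no floor. Take $\pi$ uniform and $\theta=\lambda_{q+1}$. Since $\varphi(x)\le2x$ and $A\preceq K$, condition (3) allows $\gamma$ of order $\lambda_n/(\beta/m+(1+\chi\tau)\lambda_{q+1})$. At $\tau=0$ this is already the exponent claimed in equation (1), up to a constant. The further gain comes from $\varphi$ growing essentially like a square root.

The best $\pi$ has $\Gamma(\pi)=\operatorname{tr}\varphi(A/\mu)$. The algorithm can find a comparable distribution itself.

**Proposition 2 (Sampling weights).** *Let $J=\lceil\log_2\kappa\rceil$. Using $J$ successive runs of Algorithm 1 on shifts of $A$, each with $O(\log(nJ/\delta))$ target columns, one obtains with probability at least $1-\delta$ numbers $p_i$ satisfying*

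$$[\varphi(A/\mu)]_{ii}\le p_i\le C[\varphi(A/\mu)]_{ii}.$$

*On this event the total number of iterations is*

$$O\Big(\Big[\frac{\operatorname{tr}\varphi(A/\mu)+nJ}{m}+(1+\chi\tau)\varphi(\kappa)\Big]\log\frac{n\kappa(\tau+1)}\delta\Big).$$

From now on take $\pi_i\propto p_i$. Then $\Gamma(\pi)\le\sum_ip_i$, and we set $\gamma$ by using this known sum in condition (3).

**Corollary 1 (Delay-free iteration count).** *On the event of Proposition 2, $\mathbb E\mathcal L(\alpha_T)\le\epsilon\mathcal L_{\rm init}$ after*

$$\widetilde O\Big(\frac1m\sum_{i=1}^n\sqrt{\frac{\min(\lambda_i,\theta)}{\lambda_n}}+(\tau+1)\sqrt{\frac\theta{\lambda_n}}\Big)\tag{4}$$

*iterations, including those that compute $\pi$. For any integer $k$ with $m(\tau+1)\le k\le d(\theta)/2$, this is*

$$\widetilde O\Big(\frac1m\sum_{i>k}\sqrt{\lambda_i/\lambda_n}\Big).\tag{5}$$

*Remark 2 (Linear speedup on every kernel matrix).* Since $d(\lambda_n)\ge n/2$, for each $k\le n/4$ there is a level $\theta\ge\lambda_n$ with $d(\theta)=2k$. It needs $\widetilde O(k)$ landmarks. Suppose $\tau=O(G)$, as in (1), and fix $k\le\sqrt{nm}$. For all $G$ up to order $k/m$, an iteration costs $\widetilde O(nm)$ and the count (5) is the same. The iterations thus speed up linearly, up to logarithms, until $G$ is of order $\sqrt{n/m}$. Choosing the landmarks and forming $M$ is a separate, one-time cost.

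**Corollary 2 (Unbounded delays).** *Suppose the timing of the GPUs is independent of the batches and otherwise arbitrary. GPUs may stall or stop. A lock-free variant of Algorithm 1 satisfies Theorem 1 with $\tau=G$, and it starts at most $2T+G$ batches before $T$ slots are filled.*

## 5. Example: power-law spectra

Suppose that $\beta=O(1)$ and $\lambda_i\asymp i^{-\nu}$ with $\nu>1$. A pass means $n$ kernel rows.

| Method | Guaranteed passes, up to logarithms |
|---|---|
| Asynchronous Gauss–Seidel | $n^{\nu-1}$ |
| A2BCD | $n^{(\nu-1)/2}$ |
| Corollary 1, $\nu\le2$ | $1$ |
| Corollary 1, $\nu>2$ | $(n/k)^{\nu/2-1}$ |

For $\nu\le2$ the iterations use $\widetilde O(n^2)$ kernel evaluations, which is the cost of forming the matrix once, up to logarithms. The delay tolerance also improves. Here $\max_i\sum_j|K_{ij}|\ge n\lambda_1\gtrsim n$, so the Gauss–Seidel bound in Table 1 is delay-free only for $m\tau=O(1)$. Ours is delay-free until $m\tau$ is of order $\sqrt{nm}$.

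## 6. Discussion and Conclusion

Asynchronous kernel training need not have an error floor or a $\sqrt G$ limit on its speedup. Once the effective dimension captured by the landmarks exceeds the number of rows in flight, the delay affects only logarithmic factors in our bound.

These guarantees concern a modified algorithm. It needs a shared counter and a lower bound on $\lambda_n$, and computing $\pi$ uses $O(\log\kappa)$ barriers. We assume exact arithmetic, have not optimized constants, and report no experiments. The general convergence rate of unmodified AsyncEigenPro remains open.

# APPENDICES

## A. Proofs

We use two forms of the matrix Chernoff inequality (20). Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $b$.

- **(C1)** If $\|\mathbb EY\|\le a$, then $\Pr(\|Y\|\ge r)\le n2^{-r/b}$ for all $r\ge2ea$.
- **(C2)** If $\mathbb EY=aI$, then $\Pr(\|Y-aI\|>a/2)\le2ne^{-a/(12b)}$.

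### A.1. Proof of Theorem 1

The proof of the residual bound uses only that $A$ is symmetric and $\mu I\preceq A\preceq\kappa\mu I$. We write the residual as the output of a linear filter driven by sampling noise and read errors. Lemma 2 below bounds the filter, and Lemma 3 bounds the read errors.

*Proof.* Define

$$g_t=Aw_t-y,\qquad\hat g_t=A\hat w_t-y,\qquad\Delta_t=\hat g_t-g_t,\qquad\xi_t=u_t-\hat g_t.$$

The vector $\hat g_t$ is $\mathcal F_t$-measurable and $B_t$ is independent of $\mathcal F_t$. Hence $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and

$$\mathbb E[\xi_t^\top\varphi(A/\mu)\xi_t\mid\mathcal F_t]\le\frac1m\sum_i\frac{[\varphi(A/\mu)]_{ii}}{\pi_i}\,\hat g_{t,i}^2\le\frac\Gamma m\|\hat g_t\|^2,\tag{6}$$

where $\Gamma=\Gamma(\pi)$. For $x\in[1,\kappa]$ put

$$\Psi(z)=\sum_\ell\frac1{1-(1-\gamma_\ell)z},\qquad D_x(z)=1-z+x\gamma^2z\Psi(z),\qquad H_x(z)=\frac{x\gamma^2z\Psi(z)}{D_x(z)}.$$

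Write $D$ and $H$ for these functions with $A/\mu$ in place of $x$. Identify a sequence with its formal power series. Since $\sum_lc_lz^l=\eta z\Psi(z)/(1-z)$, equation (2) gives

$$(1-z)g=-y-\eta Az\Psi\,(g+\Delta+\xi),$$

and therefore

$$g=-D^{-1}y-H\xi-H\Delta.\tag{7}$$

Let $R=1+2^{-13}\gamma$ and $N=1+\ln\kappa$. For a random sequence $f$ define

$$\|f\|_T^2=\sum_{t=0}^TR^{2t}\,\mathbb E\|f_t\|^2.$$

All such norms below are finite, since the horizon is finite. Take $c_0\le2^{-19}$, so that Lemma 2 applies.

*Initial error.* Parseval's identity on $|z|=R$ and Lemma 2(c) give $\|D^{-1}y\|_T^2\le C\|y\|^2/\gamma$.

*Sampling noise.* Write $H=\sum_lH^{(l)}z^l$. Lemma 2(b) gives $\sum_lR^{2l}(H^{(l)})^2\preceq C\gamma\varphi(A/\mu)$. The $\xi_t$ are martingale differences and the $H^{(l)}$ are deterministic, so cross terms vanish. By equation (6),

$$\|H\xi\|_T^2\le C\,\frac{\gamma\Gamma}m\,\|\hat g\|_T^2\le Cc_0\|\hat g\|_T^2.$$

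*Read errors.* Set $\Delta_t$ to zero for $t>T$, which does not affect $H\Delta$ up to time $T$. Parseval's identity on each sample path and Lemma 2(a) give $\|H\Delta\|_T\le CN\|\Delta\|_T$.

Now sum Lemma 3 over $t$. Each $\hat g_j$ occurs at most $\tau$ times, and $R^{2\tau}\le2$. Using $L\le6N$ and $\kappa^2N^4\le\varphi(\kappa)^4$, we obtain

$$N^2\|\Delta\|_T^2\le C\Big[(\gamma\tau\varphi(\kappa))^4+(\gamma\chi\tau\varphi(\kappa))^3\,\frac{\gamma\Gamma}m\Big]\|\hat g\|_T^2\le Cc_0^4\|\hat g\|_T^2.$$

*Conclusion.* For small $c_0$, the last estimate and $\hat g=g+\Delta$ imply $\|\hat g\|_T\le2\|g\|_T$. Equation (7) then yields

$$\|g\|_T\le C\|y\|/\sqrt\gamma+C\sqrt{c_0}\,\|g\|_T.$$

Choose $c_0$ so that the last coefficient is at most $1/2$. Then $R^{2T}\,\mathbb E\|g_T\|^2\le C\|y\|^2/\gamma$. Finally, $g_T=K(\alpha_T-\alpha^*)$ and $K\succeq n\lambda_nI$, which gives both inequalities of the theorem. □

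**Lemma 2 (The momentum filter).** *Suppose $\gamma\varphi(\kappa)\le2^{-19}$ and $x\in[1,\kappa]$. Then $D_x$ has no zero in $|z|\le R$. With integrals taken against the uniform probability measure on $|z|=R$,*

$$\text{(a) }\max_{|z|=R}|H_x|\le C(1+\ln x),\qquad\text{(b) }\int|H_x|^2\le C\gamma\varphi(x),\qquad\text{(c) }\int|D_x|^{-2}\le C/\gamma.$$

*Proof.* For $|z|\le R$ put

$$\varrho=R-1,\qquad N_x=1+\ln x,\qquad\omega=|1-z|+\gamma,\qquad\Omega=16\gamma\sqrt{xN_x}.$$

The hypothesis and the choice of $L$ give $\gamma_\ell\le1/2$, $\Omega\le1/2$ and $\Omega<2^L\gamma$. Also $N_x\le x$ and $\log_2(\Omega/\gamma)+3\le7N_x$.

*Step 1: bounds on $\Psi$.* Let $P_\ell=1-(1-\gamma_\ell)z$. Then

$$\operatorname{Re}P_\ell\ge\gamma_\ell-\varrho\ge\gamma_\ell/2,\qquad|P_\ell|\le\gamma_\ell+|1-z|.$$

From $1-z=P_\ell-\gamma_\ell z$ we get $|1-z|\le4|P_\ell|$. Hence $\max(\omega,\gamma_\ell)\le|1-z|+\gamma_\ell\le6|P_\ell|$. Summing separately over $\gamma_\ell\le\omega$ and $\gamma_\ell>\omega$ gives

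$$|\Psi|\le\frac{6(\log_2(\omega/\gamma)+3)}\omega.\tag{8}$$

Every term of $\Psi$ has positive real part. If $\omega\le\Omega$, some $\gamma_\ell$ lies in $(\omega/2,\omega]$, and that term alone gives

$$\operatorname{Re}\Psi\ge\frac{\omega/4}{(2\omega)^2}=\frac1{16\omega}.\tag{9}$$

*Step 2: the region $\omega\ge\Omega$.* The right side of equation (8) decreases in $\omega$. Thus $x\gamma^2|z\Psi|\le63x\gamma^2N_x/\Omega\le\Omega/4$. Since $|1-z|\ge15\omega/16$,

$$|D_x|\ge\omega/2,\qquad|H_x|\le\Omega/(2\omega).\tag{10}$$

*Step 3: the region $\omega\le\Omega$.* Here $|z|\ge1/2$. Let $F=D_x/z=1/z-1+x\gamma^2\Psi$. Whenever $1/2\le|z|\le R$,

$$\operatorname{Re}(1/z-1)=\frac{1-|z|^2-|1-z|^2}{2|z|^2}\ge-6\varrho-2\omega^2.\tag{11}$$

Both $6\varrho$ and $2\Omega^2=512\,\gamma\varphi(x)\cdot\gamma\sqrt{x/N_x}$ are at most $\gamma\sqrt{x/N_x}/1024$. Their sum is therefore at most $x\gamma^2/(32\Omega)$. With equation (9),

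$$\operatorname{Re}F\ge\frac{x\gamma^2}{32\omega}.\tag{12}$$

So $D_x\ne0$ in this region, and equation (8) gives $|H_x|=x\gamma^2|\Psi|/|F|\le CN_x$. Together with Step 2, this proves the absence of zeros and part (a).

*Step 4: the integrals.* On the circle $z=Re^{i\sigma}$, with $|\sigma|\le\pi$, we have $\omega\ge2|\sigma|/\pi$. Thus the arc $\mathcal I=\{\omega\le\Omega\}$ has measure at most $\Omega/2$, and $\int_{\mathcal I^c}\omega^{-2}\le1/\Omega$.

The function $1/F=z/D_x$ is analytic on the closed disc and vanishes at $0$. By the mean value property,

$$\int\frac{\operatorname{Re}F}{|F|^2}=0.$$

On $\mathcal I^c$, equations (10) and (11) give $|F|\ge\omega/3$ and $\operatorname{Re}F\ge-6\varrho-2\omega^2$. The integral over $\mathcal I^c$ is therefore at least $-54\varrho/\Omega-18\ge-19$, so the integral over $\mathcal I$ is at most $19$. Using equation (12) and $|D_x|\ge|F|$,

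$$\int_{\mathcal I}|D_x|^{-2}\le\frac{608\,\Omega}{x\gamma^2}\le\frac C\gamma.$$

By equation (10), $\mathcal I^c$ contributes at most $4/\Omega$. This proves (c).

On $\mathcal I$, the identity $H_x=1-(1-z)/D_x$ gives $|H_x|^2\le2+2\Omega^2|D_x|^{-2}$. Using equation (10) on $\mathcal I^c$,

$$\int|H_x|^2\le\Omega+\frac{1216\,\Omega^3}{x\gamma^2}+\frac\Omega4\le C\gamma\sqrt x\,N_x^{3/2}.$$

This proves (b). □

**Lemma 3 (Adaptive inconsistent reads).** *For every $t$,*

$$\mathbb E\|\Delta_t\|^2\le C(\gamma^2\kappa L\tau)^2\Big(\tau+\frac{\Gamma\ln3n}{m\varphi(\kappa)}\Big)\sum_{j=\max(0,t-\tau)}^{t-1}\mathbb E\|\hat g_j\|^2.$$

*Proof.* Let $\Lambda=\kappa\mu$. List the draws of the batches in this window, in ticket order, as $i_1,i_2,\dots$. Let $j(l)$ be the ticket of draw $l$. By Definition 2 and equation (2), $\Delta_t=\sum_la_lb_l$, where

$$b_l=\frac{Ae_{i_l}}{\sqrt{m\pi_{i_l}}},\qquad|a_l|\le\bar a_l:=\frac{\eta L\tau\,|\hat g_{j(l),i_l}|}{\sqrt{m\pi_{i_l}}}.$$

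The coefficients $a_l$ may depend on the whole window. The bound $\bar a_l$, however, is independent of all draws after $l$.

The $b_l$ are independent and satisfy $\sum_l\mathbb Eb_lb_l^\top\preceq\tau\Lambda^2I$. Since $x^2/\varphi(x)$ is nondecreasing, $A^2\preceq(\Lambda^2/\varphi(\kappa))\,\varphi(A/\mu)$. Hence

$$\|b_l\|^2\le\bar b:=\frac{\Lambda^2\Gamma}{m\varphi(\kappa)}.$$

Let $Y_l=\|\sum_{l'\ge l}b_{l'}b_{l'}^\top\|$, which is nonincreasing in $l$. Integrating (C1) gives $\mathbb EY_1^2\le\bar Y^2$, where $\bar Y=C(\tau\Lambda^2+\bar b\ln3n)\ge\bar b$.

Define the weights $\rho_l=(\bar Y+Y_l)^2/\bar Y$. For $h\ge0$, consider the indices with $2^h\bar Y\le\bar Y+Y_l<2^{h+1}\bar Y$. The sum of their matrices $b_lb_l^\top$ has norm at most the value of $Y_l$ at the first such index, hence at most $2^{h+1}\bar Y$. Each of them has $\rho_l\ge4^h\bar Y$. So on every sample path,

$$\Big\|\sum_lb_lb_l^\top/\rho_l\Big\|\le\sum_{h\ge0}2^{h+1}4^{-h}=4.$$

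By Cauchy–Schwarz, $\|\Delta_t\|^2\le4\sum_l\rho_l\bar a_l^2$.

Now $\rho_l\le(2\bar Y+Y_{l+1})^2/\bar Y$. This bound depends only on draws after $l$, so it is independent of $\bar a_l$, and its mean is at most $9\bar Y$. Therefore

$$\mathbb E\|\Delta_t\|^2\le36\bar Y\sum_l\mathbb E\bar a_l^2=36\bar Y(\eta L\tau)^2\sum_j\mathbb E\|\hat g_j\|^2.$$

Substituting $\bar Y$ and $\eta\Lambda=\gamma^2\kappa$ finishes the proof. □

### A.2. Proof of Lemma 1

(a) The Woodbury identity gives

$$A=n\theta\,K^{1/2}\big(K^{1/2}WK^{1/2}+n\theta I\big)^{-1}K^{1/2}.$$

By Definition 1, $A$ lies between $2/3$ and $2$ times $n\theta K(K+n\theta I)^{-1}$. The $i$-th eigenvalue of the latter matrix is $n\theta\lambda_i/(\lambda_i+\theta)$, which lies between $\frac12n\min(\lambda_i,\theta)$ and $n\min(\lambda_i,\theta)$. The claim follows from monotonicity of eigenvalues.

(b) To a draw $i$ associate the matrix

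$$(K+n\theta I)^{-1/2}\big(p_i^{-1}K^{1/2}e_ie_i^\top K^{1/2}+n\theta I\big)(K+n\theta I)^{-1/2}.$$

It has mean $I$ and norm at most $\ell_i/p_i+1\le D+1$. Apply (C2) to the sum of the $s$ matrices. □

### A.3. Proof of Proposition 2

We use a chain of decreasing shifts, as in (21), and random probes, as in (22). Let $t_j=2^j\mu$ and

$$h_{j,i}=\|A(A+t_jI)^{-1}e_i\|^2.$$

*Step 1: each scale is determined by coarser scales.* For $0\le j\le J$ we claim, with absolute constants,

$$[\varphi(I+A/t_j)]_{ii}\asymp1+\sum_{l=1}^{J-j}\varphi(2^l)\,h_{j+l,i}.\tag{13}$$

By the spectral theorem it suffices to show

$$\varphi(1+x)\asymp1+\sum_{l=1}^{J-j}\varphi(2^l)\Big(\frac x{x+2^l}\Big)^2\qquad(0\le x\le2^{J-j}).$$

Doubling the argument multiplies $\varphi$ by a factor in $[\sqrt2,\,3.2]$. The terms with $2^l\le1+x$ thus sum to at most $C\varphi(1+x)$. The remaining terms are bounded by $\varphi(2^l)x^2/4^l$. These bounds start below $3.2\,\varphi(1+x)$ and decrease with ratio at most $0.8$. This bounds the right side from above.

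For the lower bound, the constant term suffices when $x<2$. Otherwise use the term with $2^l\le x<2^{l+1}$.

*Step 2: estimating the scales.* Let $\zeta^{-2}=\sum_{l=1}^J\varphi(2^l)$. For $j=J,\dots,1$ we produce estimates with

$$\tilde h_{j,i}\le4h_{j,i}+4\zeta^2,\qquad h_{j,i}\le4\tilde h_{j,i}+4\zeta^2.\tag{14}$$

Substituting such estimates in equation (13) changes its right side by at most an absolute factor. So, once all scales above $j$ are done, we know the diagonal of $\varphi(I+A/t_j)$ within absolute constants. For $j=J$ the sum is empty and no estimates are needed.

Draw $Z\in\mathbb R^{n\times r}$ with independent $\mathcal N(0,1/r)$ entries, where $r=\lceil C\ln(2nJ/\delta)\rceil$. Run Algorithm 1 on $(A+t_jI)V=Z$, with lower eigenvalue bound $t_j$, condition bound $1+\kappa/2^j$, and $\pi$ proportional to the estimated diagonal. Apply the residual bound of Appendix A.1 to each column, conditionally on $Z$. Since $\mathbb E\|Z\|_F^2=n$, Markov's inequality gives $\|(A+t_jI)V-Z\|_F\le\zeta$ with probability at least $1-\delta/(2J)$ after

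$$O\Big(\Big[\frac{\operatorname{tr}\varphi(I+A/t_j)}m+(1+\chi\tau)\varphi(1+\kappa/2^j)\Big]\log\frac{n\kappa(\tau+1)}\delta\Big)$$

iterations.

On that event, $Z-t_jV$ is within $\zeta$ of $A(A+t_jI)^{-1}Z$ in Frobenius norm. The squared norm of row $i$ of the latter matrix is $h_{j,i}/r$ times a chi-squared variable with $r$ degrees of freedom. With probability at least $1-\delta/(2J)$, it lies in $[h_{j,i}/2,\,2h_{j,i}]$ for every $i$. The squared row norms of $Z-t_jV$ then satisfy equation (14). The constants there do not depend on $j$, so errors do not accumulate.

*Step 3: output and cost.* All scales succeed with probability at least $1-\delta$. Since $A\succeq\mu I$, we have $\varphi(I+A/\mu)\asymp\varphi(A/\mu)$. A constant multiple of the estimated right side of equation (13) at $j=0$ gives the required $p_i$. The iteration count follows from

$$\sum_{j=1}^J\varphi(1+x/2^j)\le C(J+\varphi(x))\quad(x\ge1),\qquad J\le C\varphi(\kappa).\qquad\square$$

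### A.4. Proofs of the corollaries

*Proof of Corollary 1.* By Proposition 2 and Lemma 1(a),

$$\sum_ip_i\le C\sum_i\varphi\big(\min(\lambda_i,\theta)/\lambda_n\big).$$

Theorem 1 now gives the count (4). The runs of Proposition 2 obey the same bound, because each of the $n$ summands in (4) is at least $1$.

For the count (5), use $x/(1+x)\le\min(1,\sqrt x)$ to get

$$k\le d(\theta)-k\le\sum_{i>k}\frac{\lambda_i}{\lambda_i+\theta}\le\sum_{i>k}\sqrt{\lambda_i/\theta}.$$

Thus $k\sqrt\theta\le\sum_{i>k}\sqrt{\lambda_i}$. This bounds the first $k$ summands in (4). It also bounds the delay term, since $\tau+1\le k/m$. □

*Proof of Corollary 2.* Replace the counter by the following rule. A GPU reads the log up to its first empty slot $t_0$ and draws a batch $B$. It multiplies the rows $A(B,\cdot)$ by its $L+1$ state vectors, evaluating each kernel row once. By linearity it can then form the update for any slot $t\ge t_0$ in $O(mL)$ operations. It tries to install the complete update by compare-and-swap in slots $t_0,\dots,t_0+G$, in order. It abandons the batch if all these slots are taken.

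An installed update misses at most the preceding $G$ updates. The timing alone determines which attempt fills each slot and which prefix that attempt read. Conditionally on the timing, the installed batches are therefore independent samples from $\pi$, and Definition 2 holds with $\tau=G$.

Each abandoned attempt spans more than $G$ installations, and the attempts of one GPU are disjoint in time. By the $T$-th installation, each GPU has thus abandoned at most $T/G$ batches. In total there are $T$ installed batches, at most $T$ abandoned ones, and at most $G$ unfinished ones. □

### A.5. Proof of Proposition 1

Here $\lambda_n=1/n$. The matrix $K(S_r,S_r)$ has top eigenvalue $s+1$, and its other eigenvalues equal $1$. Hence $M_r=\mathbf 1_{S_r}\mathbf 1_{S_r}^\top/(s+1)^2$.

Let $\psi_r=s\mathbf 1_{X_r}+\mathbf 1_{S_r}$. For $g$ supported on $X_r$,

$$M_rKg=\frac{\langle\psi_r,g\rangle}{(s+1)^2}\,\mathbf 1_{S_r},\qquad\langle\psi_r,\mathbf 1_{S_r}\rangle=s(s+1).$$

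With $\psi=\psi_1-\psi_2$, it follows that $\langle\psi,(I-M_rK)g\rangle=\langle\psi,g\rangle/(s+1)$ for either GPU.

The shards have equal size, so $\psi\perp\mathbf 1$ and $K\psi=\psi$. The conditional mean of $g$ is $K(\alpha_t-\alpha^*)/n$. Therefore

$$\mathbb E\langle\psi,\alpha_T-\alpha^*\rangle=\Big(1-\frac{\eta\lambda_n}{s+1}\Big)^T\langle\psi,\alpha_0-\alpha^*\rangle.$$

We have $|\langle\psi,\alpha_0-\alpha^*\rangle|\ge s$ and $\|\psi\|^2\le n(s+1)^2$. Jensen's inequality and Cauchy–Schwarz give the stated lower bound.

For admissible $\eta$ we have $0<\eta\lambda_n<1$. When $s\ge4$, this gives $(1-\eta\lambda_n/(s+1))^2>1-\eta\lambda_n/2$. So equation (1) with $\tau=0$ fails for large $T$. □
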